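\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Average-Reward Off-Policy Policy Evaluation without Regularization:\\ Convergence and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Diff-GQ1, the Gradient TD algorithm of \citet{zhang2021} for off-policy evaluation in average-reward MDPs with linear function approximation. Its convergence theorem requires independent samples, a rank condition on the features, and either a ridge penalty or a nonsingular TD matrix. We remove all three requirements: with Markovian samples and arbitrary features, the unregularized, unprojected iterates converge almost surely to a minimizer of the mean squared projected Bellman error (MSPBE), even when no TD fixed point exists. We then show that the usual stepsizes cannot give a worst-case MSPBE below order $n^{-1/2}$ after $n$ samples, whereas running the auxiliary weights \emph{more slowly} than the main weights gives order $n^{-1}$ whenever a TD fixed point exists. This follows from oracle inequalities that hold for every problem and involve no singular value of the TD matrix. With bounded solutions, fixed feature conditioning, mixing time $\tau$ and smallest MSPBE at most $m^2$, the excess MSPBE is of order $\tau/n+m\sqrt{\tau/n}$, and we prove that no estimator does better.
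\end{abstract}

\section{Introduction}

Evaluating a policy in an average-reward Markov Decision Process (MDP) means estimating two objects: its \emph{reward rate} and its \emph{differential value function}. When the data come from another policy and the values are approximated linearly, ordinary temporal difference (TD) learning can diverge. \citet{zhang2021} overcame this with Diff-GQ1, an average-reward counterpart of GTD2 \citep{sutton2009} whose cost per step is linear in the number of features.

Their main theorem states that Diff-GQ1 converges almost surely under three conditions. The samples must be independent. The features, together with the constant function, must be linearly independent, which rules out the tabular case. Finally, either the matrix $A$ of the TD equations must be nonsingular, or a ridge penalty must be added, which biases the limit. Their finite sample bound is of order $n^{-1/2}$ in squared error, and it needs both projections and a nonsingular $A$.

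The last condition has proved the most persistent. Later work on Gradient TD handles Markovian samples when $A$ is nonsingular \citep{liu2025}, and handles singular $A$ by regularizing \citep{na2026}. Without regularization, the solutions form an unbounded set along which the noise keeps moving the iterates, and nothing pulls them back. Our first result is that this motion always settles. \emph{Diff-GQ1 converges almost surely to a single minimizer of its objective, for Markovian samples, arbitrary features and arbitrary $A$, with no penalty and no projection} (Theorem~\ref{thm:conv}).

Convergence on every problem can still be slow on nearly singular ones, so we next ask for a rate that is uniform in $A$. Gradient TD methods customarily update their auxiliary weights at least as fast as their main weights. We show that the standard stepsizes cannot beat $n^{-1/2}$ in the worst case (Proposition~\ref{prop:slow}), and that the remedy is to exchange the two time scales. \emph{With slow auxiliary weights, the same updates attain the minimax rate, which is $n^{-1}$ when a TD fixed point exists} (Theorems~\ref{thm:fast} and~\ref{thm:lower}). In that case the upper and lower bounds agree in the sample size, the mixing time and the number of features. To our knowledge both results are new for discounted GTD2 as well, and our proofs cover it.

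\section{Background}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{v}_M^2\doteq v^\top Mv$ for positive semidefinite $M$, and $M^\dagger$ for the pseudoinverse. Other notation follows \citet{zhang2021} where possible.

The MDP has finite state and action spaces, a transition kernel $p$, and rewards $|r(s,a)|\le r_{\max}$. The target policy $\pi$ gives the matrix $P_\pi((s,a),(s',a'))\doteq p(s'|s,a)\pi(a'|s')$.

\begin{assumption}\label{ass:unichain}
$P_\pi$ has a single recurrent class.
\end{assumption}

Then $P_\pi$ has a unique stationary distribution $d_\pi$ and the reward rate is $r_\pi=d_\pi^\top r$. The differential action-value function is, up to a constant, the solution of $q=r-r_\pi\one+P_\pi q$. At step $k$ the learner sees $\xi_k\doteq(S_k,A_k,S_k',A_k')$ and $R_k\doteq r(S_k,A_k)$.

\begin{assumption}\label{ass:data}
$\{\xi_k\}$ is a time-homogeneous Markov chain with an arbitrary initial law. Its stationary distribution is unique and equals $d_{\mu\pi}(s,a,s',a')=d_\mu(s,a)p(s'|s,a)\pi(a'|s')$ for some $d_\mu>0$.
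\end{assumption}

This includes independent samples. It also includes one trajectory of a behavior policy whose state-action chain is irreducible, with $A_k'$ drawn from $\pi$. Periodic chains are allowed.

For a function $f$ of $\xi$, let $\avg f$ be its mean under $d_{\mu\pi}$ and let $\norm f_\infty\doteq\max_\xi\norm{f(\xi)}$. Let $P$ be the transition matrix of $\{\xi_k\}$ and $H\doteq(I-P+\one d_{\mu\pi}^\top)^{-1}-\one d_{\mu\pi}^\top$ its deviation matrix. Fix any $\tau\ge1$ with $\tau\ge\max_\xi\sum_{\xi'}|H(\xi,\xi')|$. Every vector-valued $f$ then satisfies
\begin{equation}\label{eq:poisson}
f-\avg f=Hf-PHf,\qquad \norm{Hf}_\infty\le\tau\norm f_\infty .
\end{equation}
One can take $\tau=2$ for independent samples, and four times the total variation mixing time for an aperiodic chain.

The features $x(s,a)\in\R^K$ are the rows of a matrix $X$, about which we assume nothing. The estimate $u\doteq[\hat r,w^\top]^\top$ consists of a reward rate $\hat r$ and weights $w$ for the value function $Xw$. With $x_k\doteq x(S_k,A_k)$ and $x_k'\doteq x(S_k',A_k')$, put
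\[
y_k\doteq[1,\;x_k^\top]^\top,\qquad z_k\doteq[1,\;(x_k-x_k')^\top]^\top,\qquad \delta_k(u)\doteq R_k-z_k^\top u .
\]
We drop the index $k$ when regarding these as functions of $\xi$. Define
\[
A\doteq-\avg{yz^\top},\qquad b\doteq\avg{Ry},\qquad C\doteq\avg{yy^\top}.
\]
A \emph{TD fixed point} is a solution of $Au+b=0$; there may be none, one, or many. Let $Y\doteq[\one,X]$ and $D\doteq\diag(d_\mu)$. Let $\Pi_Y\doteq YC^\dagger Y^\top D$ be the $D$-orthogonal projection onto $\range(Y)$, and let $\bar\delta(u)\doteq r-\hat r\one+P_\pi Xw-Xw$. The mean squared projected Bellman error (MSPBE) and its ridge version are
\[
J(u)\doteq\norm{\Pi_Y\bar\delta(u)}_D^2=\norm{Au+b}_{C^\dagger}^2,\qquad J_\eta(u)\doteq J(u)+\eta\norm w^2 .
\]
Both are nonnegative quadratics, so both attain their minima. Since $Au+b=Y^\top D\bar\delta(u)$ and $C=Y^\top DY$,
\begin{equation}\label{eq:range}
b\in\range(C),\qquad\range(A)\subseteq\range(C).
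\end{equation}

\section{Differential Gradient $Q$ Evaluation without Regularization}

With $I_0\doteq\diag(0,1,\dots,1)$ and auxiliary (dual) weights $\nu_k\in\R^{K+1}$, consider
\begin{equation}\label{eq:update}
\begin{aligned}
\nu_{k+1}&\doteq\nu_k+\beta_k\big(\delta_k(u_k)-y_k^\top\nu_k\big)y_k,\\
u_{k+1}&\doteq u_k+\alpha_k z_k\,y_k^\top\nu_k-\alpha_k\eta I_0u_k .
\end{aligned}
\end{equation}
Diff-GQ1 is the case $\beta_k=\alpha_k$. We keep the stepsize condition of \citet{zhang2021}.

\begin{assumption}\label{ass:step}
The stepsizes $\alpha_k>0$ are deterministic and nonincreasing, and they are square summable but not summable.
\end{assumption}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{ass:data} and~\ref{ass:step} hold. Run Diff-GQ1 with any $\eta\ge0$ from any deterministic $(\nu_0,u_0)$.
\begin{enumerate}
\item[(a)] The iterates $(\nu_k,u_k)$ converge almost surely and in mean square to a random vector $(\nu_\infty,u_\infty)$, and $u_\infty$ almost surely minimizes $J_\eta$. For $\eta=0$, the limit $u_\infty$ is thus a TD fixed point whenever one exists.
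\item[(b)] There is an $a_0$, depending only on $A,C,\eta$, such that $\alpha_k=a/(k+1)$ with $a>a_0$ gives $\E\norm{u_k-u_\infty}^2=\bigO(1/k)$.
\item[(c)] If $\alpha_k=a(k+1)^{-\gamma}$ with any $a>0$ and $\gamma\in(1/2,1)$, then $\bar u_n\doteq\frac1n\sum_{k<n}u_k$ satisfies $\E\,\mathrm{dist}(\bar u_n,\arg\min J_\eta)^2=\bigO(1/n)$.
\end{enumerate}
The constants in (b) and (c) depend on the problem, the stepsizes and the initial point.
\end{theorem}

Section~\ref{app:conv} contains the complete argument.

\begin{proof}[Proof sketch]
The mean update matrix is stable on its range and vanishes on a complementary subspace. A change of variables based on \eqref{eq:poisson} turns the Markovian noise into a martingale difference plus a summable error. In a suitable norm the mean step is nonexpansive, so second moments stay bounded. The component in the range then contracts to zero. The component in the kernel is an $L^2$-bounded martingale plus an absolutely convergent series, so it converges too.
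\end{proof}

\textbf{A Family of Problems.}
One construction supplies all our examples and lower bounds. There is a single action. The states are pairs $(i,v)$ with $i\in\{1,\dots,K\}$ and $v\in\{\pm1,\pm3\}$, and $d_\mu$ is uniform. The feature vector of $(i,v)$ is $v$ times the $i$-th unit vector, and the reward is $\rho_iv$ with $|\rho_i|\le1$. From $(i,v)$ the chain moves to $(j,3t\,\mathrm{sign}(v))$ with probability $p_i(j,t)$, where $t\in\{\pm1\}$. We always take $p_i(1,\pm1)>0$, so Assumption~\ref{ass:unichain} holds. Put
\[
M_{ij}\doteq\mathbb{I}\{i=j\}-\tfrac65\big(p_i(j,1)-p_i(j,-1)\big).
\]
By symmetry $x$, $x'$ and $R$ have mean zero. Using $\avg{v^2}=5$ and $\avg{3|v|}=6$, we get
\begin{equation}\label{eq:family}
C=\diag(1,\tfrac5KI),\quad A=-\diag(1,\tfrac5KM),\quad b=[0,\tfrac5K\rho^\top]^\top,\quad J(u)=\hat r^2+\tfrac5K\norm{\rho-Mw}^2 .
\end{equation}
Throughout the family, $\norm y,\norm z\le7$ and $|r|\le3$.

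\begin{example}[The limit can be random]
Take $K=1$, $\rho=1$ and $p_1(1,1)=11/12$. Then $M=0$ and there is no TD fixed point. Run Diff-GQ1 from zero with $\eta=0$ and independent samples. The second column of $A$ vanishes, so $w_k$ is a martingale with mean zero. Moreover, $w_2=\alpha_0\alpha_1R_0(1+x_0x_1)(x_1-x_1')$ is nonzero with positive probability. By Theorem~\ref{thm:conv}(a), $\mathrm{Var}(w_\infty)\ge\E w_2^2>0$.
\end{example}

\section{Slow-Dual Differential Gradient $Q$ Evaluation}

The constants in Theorem~\ref{thm:conv} deteriorate when $A$ has small nonzero singular values. The stepsizes themselves are responsible.

\begin{proposition}\label{prop:slow}
Fix $n$, $\eta\ge0$, and positive deterministic stepsizes with $\beta_k\le1/5$ and $\eta\alpha_k\le1$. There is a problem in the family \eqref{eq:family}, with $K=1$, independent samples and unique TD fixed point $[0,1]^\top$, with the following property. If \eqref{eq:update} starts from zero, every deterministic convex combination $\hat u$ of $u_0,\dots,u_n$ satisfies
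\[
\E J(\hat u)\ge\frac1{12\,(1+\sum_{k<n}\alpha_k)} .
\]
\end{proposition}

The proof is in Section~\ref{app:slow}. Assumption~\ref{ass:step} forces $\sum_{k<n}\alpha_k=o(\sqrt n)$, so this bound decays more slowly than $n^{-1/2}$. A uniform rate of $1/n$ needs $\alpha_k$ to be of constant order on average.

Such large steps are possible if $\nu$ moves slowly. The noise in the $u$ update is proportional to $y_k^\top\nu_k$, which is the very quantity that the $\nu$ update damps. Given a budget of $n$ samples, \emph{Slow-Dual Diff-GQ1} runs \eqref{eq:update} from $u_0=\nu_0=0$ with $\eta=0$ and constant stepsizes $\beta\le\alpha$. It returns
\[
\tilde u_n\doteq\frac1W\sum_{k=0}^{n-1}(n-k)\,u_k,\qquad W\doteq\frac{n(n+1)}2 .
\]
Memory and time per step remain $\bigO(K)$. Let $L$ bound $\norm y$ and $\norm z$, let $\lambda>0$ be a lower bound on the \emph{nonzero} eigenvalues of $C$, and put
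\[
\Lambda\doteq L^2/\lambda\ge1,\qquad\sigma_u\doteq r_{\max}+L\norm u .
\]

\begin{theorem}\label{thm:fast}
Under Assumption~\ref{ass:data}, Slow-Dual Diff-GQ1 has the following guarantees.
\begin{enumerate}
\item[(a)] If $n\ge144\tau$, $\alpha=1/(144\tau L^2)$ and $\beta=1/(nL^2)$, then
\[
\E J(\tilde u_n)\le\Lambda\inf_{u}\Big\{23\,J(u)+11000\,\frac{\tau\sigma_u^2}n\Big\}.
\]
In particular, $\E J(\tilde u_n)\le11000\,\Lambda\tau\sigma_{u^*}^2/n$ for every TD fixed point $u^*$.
\item[(b)] If $\epsilon\in(0,1]$, $n\ge192000\,\Lambda^2\tau/\epsilon^2$, $\alpha=\epsilon/(8000\Lambda\tau L^2)$ and $\beta=24\Lambda/(\epsilon nL^2)$, then
\[
\E J(\tilde u_n)\le\inf_u\Big\{(1+\epsilon)J(u)+40000\,\frac{\Lambda\tau\sigma_u^2}{\epsilon n}\Big\}.
\]
\end{enumerate}
\end{theorem}

No singular value of $A$ enters the stepsizes or the bounds, and the algorithm needs no bound on $\norm u$. For independent samples, the stepsizes in (a) depend only on $L$ and $n$. We have not optimized the numerical constants. Section~\ref{app:fast} contains the complete argument.

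\begin{proof}[Proof sketch]
Take $L=1$, fix $u$, and let $V_k\doteq\norm{u_k-u}^2/\alpha+\norm{\nu_k}^2/\beta$. The first-order terms that couple $u_k$ and $\nu_k$ cancel on every sample path. What remains at first order depends only on the slow variable $\nu_k$, so Markovian dependence costs a term of order $\tau\beta$, although $\alpha$ is large. Summing with the weights $n-k$ bounds the average of $\norm{\nu_k}_C^2$. It also leaves a surplus $\sum_kV_k$, which absorbs the multiplicative noise and makes projection unnecessary. Finally, summing the $\nu$ update shows that $A\tilde u_n+b$ is close to the weighted average of $C\nu_k$.
\end{proof}

\textbf{Optimality.}
Let $\mathcal P(K,\tau,m)$ be the class of problems with at most $K$ features that satisfy Assumptions~\ref{ass:unichain} and~\ref{ass:data}, admit the constants $L=7$, $r_{\max}=3$, $\lambda=1/K$ and $\tau$, and have a minimizer $u^*$ of $J$ with $\norm{u^*}\le2$ and $J(u^*)\le m^2$. The scaling $\lambda=1/K$ is the natural one, because $C$ has trace at most $L^2$.

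\begin{theorem}\label{thm:lower}
Let $K\ge2$, $\tau\ge2$, $m\in[0,1]$ and $n\ge K^2\tau$. Every estimator $\hat u$ based on $\xi_0,\dots,\xi_{n-1}$, even one that knows $X$, $r$ and $d_\mu$, satisfies
\[
\sup_{\mathcal P(K,\tau,m)}\E\big[J(\hat u)-\min J\big]\ge\frac1{2560}\Big(\frac{K\tau}n+m\sqrt{\frac\tau n}\Big).
\]
\end{theorem}

The proof is in Section~\ref{app:lower}. On this class $\Lambda=49K$ and $\sigma_{u^*}\le17$. For $m=0$, Theorem~\ref{thm:fast}(a) gives $\bigO(K\tau/n)$, which matches the lower bound up to a universal constant. For $m>0$ and $n\ge n_0\doteq192000\Lambda^2\tau$, the choice $\epsilon=\min\{1,\sqrt{n_0/n}/m\}$ is admissible in Theorem~\ref{thm:fast}(b). It gives an excess MSPBE of $\bigO(K\tau/n+Km\sqrt{\tau/n})$, which matches in $n$, $\tau$ and $m$. A factor $K$ remains between the two bounds in the second term.

\textbf{Quality of the Reward Rate Estimate.}
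An off-policy TD fixed point can be inaccurate, so a guarantee on $r_\pi$ needs some condition on the features. Either of two standard conditions suffices, and $d_\mu$ need not be close to $d_\pi$. Let $\omega\doteq d_\pi/d_\mu$ and let $\tilde r_n$ be the first coordinate of $\tilde u_n$.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:fast}(a), let Assumption~\ref{ass:unichain} hold and let $u^*$ be a TD fixed point. Suppose that $\omega\in\range(Y)$, or that $\bar\delta(u)\in\range(Y)$ for all $u$. Then
\[
\E(\tilde r_n-r_\pi)^2\le11000\,\norm\omega_D^2\,\Lambda\tau\sigma_{u^*}^2/n .
\]
\end{corollary}

\begin{proof}
For every $u$ we have $r_\pi-\hat r=d_\pi^\top\bar\delta(u)=\omega^\top D\bar\delta(u)$. Under either condition this equals $\omega^\top D\Pi_Y\bar\delta(u)$. Hence $(r_\pi-\hat r)^2\le\norm\omega_D^2J(u)$.
\end{proof}

The density ratio appears only in the bound and is never estimated.

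\section{Related Work and Discussion}

Apart from \citet{zhang2021}, the work closest to Theorem~\ref{thm:conv} is that of \citet{yu2017}. It treats discounted Gradient TD with Markovian data and eligibility traces, and it assumes neither independent features nor a TD fixed point. Its results mainly concern iterates confined to bounded sets, and its unconstrained result needs further conditions. \citet{liu2025} dispense with constraints when $A$ is nonsingular. \citet{na2026} allow singular $A$, with independent samples and features, and obtain convergence to a regularized solution. For on-policy TD with arbitrary features, \citet{wang2024} and \citet{xie2025} study convergence to a set of solutions. \citet{chen2025} bound the error of linear stochastic approximation in a seminorm, which does not register motion along its kernel. Recent average-reward analyses concern tabular \citep{blaser2026} or on-policy \citep{tian2026} TD. The tools behind Theorem~\ref{thm:conv} are classical: the Poisson equation \citep{benveniste1990}, almost supermartingales \citep{robbins1971} and iterate averaging \citep{polyak1992}.

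For projected Gradient TD, saddle-point analysis gives an MSPBE of order $n^{-1/2}$ \citep{liu2015,wang2017}. Rates of order $1/n$ follow from the theory of stable linear recursions, with constants that blow up as $A$ approaches singularity (see, e.g., \citealp{mou2021}). Rates of order $1/n$ without a smallest eigenvalue are known for least squares \citep{bach2013} and for discounted TD(0) with independent samples \citep{kobeissi2026}, but TD(0) can diverge off-policy. \citet{pires2012} prove oracle inequalities for the residual $\norm{Au+b}$ of penalized batch estimators that form the matrix $A$. Theorem~\ref{thm:fast} can be viewed as a streaming counterpart.

The closest incremental method is that of \citet{neu2024}, who stabilize descent-ascent by a penalty and obtain an $n^{-1/2}$ duality gap in bilinear games with independent multiplicative noise. Applied to the game $\nu^\top(Au+b)$, their theorem gives $\E\norm{A\hat u+b}=\bigO(n^{-1/2})$ when a TD fixed point exists. So in that special case the exponent of Theorem~\ref{thm:fast}(a) is also within reach of a different, regularized algorithm. That game does not target the MSPBE when there is no fixed point, and their theorem does not cover Markovian data.

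Several ingredients of Section~4 have precedents. Unequal primal and dual steps accelerate deterministic saddle-point methods \citep{chambolle2011}. Decreasing weights have been used to absorb multiplicative noise in the analysis of SGD \citep{khaled2020}. The identity behind Corollary~\ref{cor:rate} is familiar from the density-ratio literature \citep{uehara2020}, and \citet{amortila2026} give finer coverage bounds for batch LSTDQ. Theorem~\ref{thm:lower} uses the methods of Le Cam and Assouad \citep{tsybakov2009}.

The proofs of Theorems~\ref{thm:conv} and~\ref{thm:fast} do not use the particular form of $y$ and $z$. They therefore cover discounted GTD2, in which $y=x$ and $z$ is $x$ minus the discounted next feature vector. The proof of Theorem~\ref{thm:conv} also applies to the pair $(\nu_k,w_k)$ of Diff-GQ2 \citep{zhang2021} with independent samples, whose mean matrix has the same block form and satisfies the analogue of \eqref{eq:range}.

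\section{Conclusion}

We showed that Diff-GQ1 converges without regularization, projection, independent samples or any rank condition, and that exchanging its two time scales gives the minimax rate for the MSPBE. Our finite sample bounds hold in expectation, and we report no experiments. When no TD fixed point exists, the best stepsizes depend on the misfit $m$, and the dependence on $K$ is not settled. Adapting to $m$ and closing that gap remain open.

\appendix
\section{Proofs}

Throughout, $\F_k\doteq\sigma(\xi_0,\dots,\xi_k)$. We use the following known result.

\begin{lemma}[\citealp{robbins1971}]\label{lem:rs}
Let $a_k,b_k,c_k$ be nonnegative and adapted, with $\E[a_{k+1}|\F_k]\le a_k-b_k+c_k$ and $\sum_kc_k<\infty$ almost surely. Then almost surely $a_k$ has a finite limit and $\sum_kb_k<\infty$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

For $\kappa_k\doteq[\nu_k^\top,u_k^\top]^\top$, the algorithm reads $\kappa_{k+1}=\kappa_k+\alpha_k(G(\xi_k)\kappa_k+h(\xi_k))$, where
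\[
G\doteq\begin{bmatrix}-yy^\top&-yz^\top\\ zy^\top&-\eta I_0\end{bmatrix},\quad
h\doteq\begin{bmatrix}Ry\\0\end{bmatrix},\quad
\bar G\doteq\avg G=\begin{bmatrix}-C&A\\-A^\top&-\eta I_0\end{bmatrix},\quad
\bar h\doteq\avg h=\begin{bmatrix}b\\0\end{bmatrix}.
\]

\emph{Step 1: equilibria.}
The equation $\bar G\kappa+\bar h=0$ means $C\nu=Au+b$ and $A^\top\nu+\eta I_0u=0$. By \eqref{eq:range}, the first equation has a solution $\nu$ for every $u$, and $A^\top=A^\top C^\dagger C$. Given the first equation, the second is therefore $A^\top C^\dagger(Au+b)+\eta I_0u=0$, that is, $\nabla J_\eta(u)=0$. So equilibria exist, and their $u$-components are exactly the minimizers of $J_\eta$. Fix one equilibrium $\kappa^*$. The set of all equilibria is $\kappa^*+\ker\bar G$.

\emph{Step 2: the mean matrix.}
We have $\bar G+\bar G^\top=-2\diag(C,\eta I_0)\preceq0$. If $\bar Gv=0$, then $v^\top(\bar G+\bar G^\top)v=0$, so $(\bar G+\bar G^\top)v=0$ and $\bar G^\top v=0$. Hence $\ker\bar G=\ker\bar G^\top=\range(\bar G)^\perp$, and $\bar G$ is invertible on its range.

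Suppose that $\bar Gv=\zeta v$ for a complex vector $v=(v_1,v_2)$, with $\zeta\ne0$ and $\Re\zeta\ge0$. Then $\Re\zeta\,\norm v^2=-v_1^*Cv_1-\eta v_2^*I_0v_2$ forces $Cv_1=0$ and $\eta I_0v_2=0$. By \eqref{eq:range}, $A^\top v_1=0$. The second block row now gives $v_2=0$, and the first then gives $v_1=0$. So every eigenvalue of $\bar G$ on $\range(\bar G)$ has negative real part.

By Lyapunov's theorem, there are an inner product on $\range(\bar G)$, with norm $|\cdot|$, and a constant $c_0>0$ such that
\begin{equation}\label{eq:contract}
|(I+\alpha\bar G)v|^2\le(1-c_0\alpha)|v|^2\qquad\text{for all }v\in\range(\bar G)\text{ and all small }\alpha>0 .
\end{equation}
Extend the inner product to the whole space, keeping the kernel orthogonal to the range. Then $I+\alpha\bar G$ is nonexpansive for small $\alpha$. Let $\Pi$ be the projection onto the range along the kernel. It commutes with $\bar G$.

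\emph{Step 3: a change of variables.}
Let $\theta_k\doteq\kappa_k-\kappa^*$, $F(\theta,\xi)\doteq G(\xi)(\kappa^*+\theta)+h(\xi)$ and $\hat F(\theta,\cdot)\doteq HF(\theta,\cdot)$. Both functions are affine in $\theta$, and \eqref{eq:poisson} gives $F=\bar G\theta+\hat F-P\hat F$. For $\phi_k\doteq\theta_k+\alpha_k\hat F(\theta_k,\xi_k)$, substitution yields
\begin{equation}\label{eq:phi}
\phi_{k+1}=(I+\alpha_k\bar G)\phi_k+\alpha_kN_{k+1}+E_{k+1},
\end{equation}
where
\begin{align*}
N_{k+1}&\doteq\hat F(\theta_k,\xi_{k+1})-P\hat F(\theta_k,\xi_k),\\
E_{k+1}&\doteq\alpha_{k+1}\hat F(\theta_{k+1},\xi_{k+1})-\alpha_k\hat F(\theta_k,\xi_{k+1})-\alpha_k^2\bar G\hat F(\theta_k,\xi_k).
\end{align*}
Let $t_k\doteq\alpha_k^2+\alpha_k-\alpha_{k+1}$, which is summable. Below, $c$ denotes deterministic constants independent of $k$. Since $|\theta_{k+1}-\theta_k|\le c\alpha_k(1+|\theta_k|)$,
\begin{equation}\label{eq:noise}
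\E[N_{k+1}|\F_k]=0,\qquad|N_{k+1}|\le c(1+|\theta_k|),\qquad|E_{k+1}|\le ct_k(1+|\theta_k|).
\end{equation}
Also $|\phi_k-\theta_k|\le c\alpha_k(1+|\theta_k|)$. Choose a deterministic $k_0$ such that, for $k\ge k_0$, \eqref{eq:contract} holds with $\alpha=\alpha_k$ and $1+|\theta_k|\le2(1+|\phi_k|)$. The iterates up to $k_0$ take only finitely many values.

\emph{Step 4: part (a).}
Let $\psi_k\doteq\Pi\phi_k$. Squaring \eqref{eq:phi} and its projection gives, for $k\ge k_0$,
\begin{align}
\E[|\phi_{k+1}|^2\mid\F_k]&\le|\phi_k|^2+ct_k(1+|\phi_k|^2),\label{eq:bounded}\\
\E[|\psi_{k+1}|^2\mid\F_k]&\le(1-c_0\alpha_k)|\psi_k|^2+ct_k(1+|\phi_k|^2).\label{eq:psi}
\end{align}
Since $\prod_k(1+ct_k)<\infty$, \eqref{eq:bounded} shows that $\phi_k$ and $\theta_k$ are bounded in $L^2$. In particular, $\sum_kt_k(1+|\phi_k|^2)$ has finite mean. Lemma~\ref{lem:rs} applied to \eqref{eq:psi} shows that $|\psi_k|^2$ converges and $\sum_k\alpha_k|\psi_k|^2<\infty$. As $\sum_k\alpha_k=\infty$, we get $\psi_k\to0$ almost surely. The same argument applied to the numbers $\E|\psi_k|^2$ gives $\psi_k\to0$ in $L^2$.

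The kernel component $\chi_k\doteq\phi_k-\psi_k$ satisfies
\[
\chi_{k+1}=\chi_k+(I-\Pi)(\alpha_kN_{k+1}+E_{k+1}).
\]
By \eqref{eq:noise}, the partial sums of $\alpha_kN_{k+1}$ form an $L^2$-bounded martingale, and the $L^2$ norms of $E_{k+1}$ are summable. Hence $\chi_k$ converges almost surely and in $L^2$ to some $\chi_\infty\in\ker\bar G$, with
\begin{equation}\label{eq:tail}
\E|\chi_k-\chi_\infty|^2\le c\sum_{j\ge k}\alpha_j^2+c\Big(\sum_{j\ge k}t_j\Big)^2 .
\end{equation}
Since $|\phi_k-\theta_k|\le c\alpha_k(1+|\phi_k|)$ for $k\ge k_0$, we conclude that $\kappa_k\to\kappa^*+\chi_\infty$ in both senses. Step 1 completes (a).

\emph{Step 5: parts (b) and (c).}
Set $a_0\doteq1/c_0$. For the stepsizes in (b) and (c), there is a $c_1<c_0$ with $\alpha_k-\alpha_{k+1}\le c_1\alpha_k^2$ for large $k$. Then $t_k=\bigO(\alpha_k^2)$, and \eqref{eq:psi} gives
\[
\E|\psi_{k+1}|^2\le(1-c_0\alpha_k)\E|\psi_k|^2+c\alpha_k^2 .
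\]
For large $k$ and any $B\ge c/(c_0-c_1)$, the bound $\E|\psi_k|^2\le B\alpha_k$ implies $\E|\psi_{k+1}|^2\le B(\alpha_k-c_1\alpha_k^2)\le B\alpha_{k+1}$. Hence $\E|\psi_k|^2=\bigO(\alpha_k)$. Together with \eqref{eq:tail}, this proves (b).

For (c), project \eqref{eq:phi}, divide by $\alpha_k$ and sum:
\[
\bar G\sum_{k<n}\psi_k=\sum_{k<n}\frac{\psi_{k+1}-\psi_k}{\alpha_k}-\Pi\sum_{k<n}N_{k+1}-\Pi\sum_{k<n}\frac{E_{k+1}}{\alpha_k}.
\]
After summation by parts, the first term on the right has $L^2$ norm $\bigO(n^{\gamma/2}+\sum_{1\le k<n}k^{-\gamma/2}k^{\gamma-1})=\bigO(n^{\gamma/2})$. The second has norm $\bigO(\sqrt n)$ and the third has norm $\bigO(n^{1-\gamma})$. Since $\bar G$ is invertible on its range, $\sum_{k<n}\psi_k$ has $L^2$ norm $\bigO(\sqrt n)$. Replacing $\psi_k$ by $\Pi\theta_k$ changes this sum by $\bigO(n^{1-\gamma})$ in $L^2$. The distance from $\frac1n\sum_{k<n}\kappa_k$ to $\kappa^*+\ker\bar G$ is $|\frac1n\sum_{k<n}\Pi\theta_k|$, so (c) follows from Step 1. \qed

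\subsection{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

Let $\Sigma\doteq1+\sum_{k<n}\alpha_k$ and $a\doteq(15\Sigma)^{-1/2}$. In \eqref{eq:family} take $K=1$, $\rho=a$ and $p_1(1,1)=(11-5a)/12$. Then $M=a$ and $J(u)=\hat r^2+5a^2(1-w)^2$.

Let $f_k$ be the mean of the second coordinate of $\nu_k$, and let $g_k\doteq\E w_k$. Because the samples are independent,
\[
f_{k+1}=(1-5\beta_k)f_k+5\beta_k\,a(1-g_k),\qquad g_{k+1}=(1-\eta\alpha_k)g_k+5a\alpha_kf_k .
\]
By induction, $|f_k|\le\frac32a$ and $|g_k|\le\frac{15}2a^2\sum_{j<k}\alpha_j\le\frac12$ for all $k\le n$. Jensen's inequality gives $\E J(\hat u)\ge J(\E\hat u)\ge5a^2/4=1/(12\Sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

We begin with a lemma on slowly varying functions of the chain.

\begin{lemma}\label{lem:markov}
Let $f_0,\dots,f_n$ be random vector-valued functions of $\xi$, where $f_k$ is $\F_k$-measurable and $f_n=0$. Put $Z_j\doteq\sum_{k<j}(f_k(\xi_k)-\avg{f_k})$ and $\Delta_k\doteq\norm{f_{k+1}-f_k}_\infty$. Then
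\begin{align}
\norm{\E Z_n}&\le\tau\,\E\Big[\norm{f_0}_\infty+\sum_{k<n}\Delta_k\Big],\label{eq:mean}\\
\E\norm{Z_n}^2&\le16\tau\sum_{k<n}\E\norm{f_k}_\infty^2+4\tau^2\Big(\sum_{k<n}\sqrt{\E\Delta_k^2}\Big)^2 .\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:poisson} and $f_n=0$,
\[
Z_n=\sum_{k<n}\big[Hf_k(\xi_{k+1})-PHf_k(\xi_k)\big]+Hf_0(\xi_0)+\sum_{k<n}H(f_{k+1}-f_k)(\xi_{k+1}).
\]
The first sum has mean zero, which proves \eqref{eq:mean}.

For \eqref{eq:var}, let $\Phi\doteq\sum_{k<n}\E\norm{f_k}_\infty^2$ and $\Gamma\doteq\sum_{k<n}\sqrt{\E\Delta_k^2}$. Let $\Omega^2\doteq\max_{1\le j\le n}\E\norm{Z_j}^2$, attained at $j$. Define scalar functions $\varphi_k\doteq Z_k^\top f_k$ for $k<j$, and $\varphi_j\doteq0$. Then $\varphi_0=0$, and expanding the square gives
\[
\norm{Z_j}^2\le2\sum_{k<j}\big(\varphi_k(\xi_k)-\avg{\varphi_k}\big)+4\sum_{k<j}\norm{f_k}_\infty^2 .
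\]
For $k<j-1$ we have $\norm{\varphi_{k+1}-\varphi_k}_\infty\le2\norm{f_k}_\infty^2+\norm{Z_{k+1}}\Delta_k$. For the last difference, $f_n=0$ gives $\norm{\varphi_{j-1}}_\infty\le\norm{Z_{j-1}}\sum_{k=j-1}^{n-1}\Delta_k$. Applying \eqref{eq:mean} to $\varphi_0,\dots,\varphi_j$, and then Cauchy--Schwarz, yields
\[
\Omega^2\le2\tau(2\Phi+\Omega\Gamma)+4\Phi\le8\tau\Phi+\tfrac12\Omega^2+2\tau^2\Gamma^2 .\qedhere
\]
\end{proof}

\emph{Step 1: normalization and increments.}
Replacing $(y,z,u,\nu,\alpha,\beta)$ by $(y/L,z/L,Lu,L\nu,L^2\alpha,L^2\beta)$ preserves the recursion, $J$, $\Lambda$ and $\sigma_u$. So we may assume $L=1$, in which case $C^\dagger\preceq\Lambda I$. The stepsizes in both (a) and (b) then satisfy
\begin{equation}\label{eq:steps}
1/n\le\beta\le\alpha\le1/4,\qquad\tau\alpha\beta n\le1/144 .
\end{equation}
Fix any $u$, write $\sigma\doteq\sigma_u$, and define
\[
V_k\doteq\frac{\norm{u_k-u}^2}\alpha+\frac{\norm{\nu_k}^2}\beta,\qquad B_k\doteq\sqrt{3(\sigma^2+\alpha V_k)} .
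\]
Since $\beta\le\alpha$, we have $\sigma+\norm{u_k-u}+\norm{\nu_k}\le B_k$. We also have $|\delta(u)|\le\sigma$ and $\norm{\nu_k}^2\le\beta B_k^2/\alpha$. Therefore
\begin{equation}\label{eq:incr}
\norm{\delta(u_k)-y^\top\nu_k}_\infty\le B_k,\qquad\norm{\nu_{k+1}-\nu_k}\le\beta B_k,\qquad\norm{u_{k+1}-u_k}\le\sqrt{\alpha\beta}\,B_k .
\end{equation}
We track three averages:
\[
U\doteq\frac1W\sum_{k=1}^n\E V_k,\qquad Q\doteq\frac1W\sum_{k<n}(n-k)\E\norm{\nu_k}_C^2,\qquad T\doteq\frac1n\sum_{k<n}\E B_k^2 .
\]
Note that $n^2/2\le W\le n^2$ and $\alpha V_0=\norm u^2\le\sigma^2$. It follows that
\begin{equation}\label{eq:T}
T\le6\sigma^2+3\alpha nU .
\end{equation}

\emph{Step 2: the energy inequality.}
Let $\ell(\nu,\cdot)\doteq2\delta(u)\,y^\top\nu-(2-\alpha)(y^\top\nu)^2$. Expand $V_{k+1}$ and use $\delta_k(u_k)+z_k^\top(u_k-u)=\delta_k(u)$. On every sample path,
\begin{equation}\label{eq:onestep}
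V_{k+1}-V_k\le\ell(\nu_k,\xi_k)+\beta B_k^2 .
\end{equation}
By \eqref{eq:range}, $2\nu^\top(Au+b)\le J(u)+\norm\nu_C^2$, and so
\[
\avg{\ell(\nu,\cdot)}\le J(u)-(1-\alpha)\norm\nu_C^2 .
\]
Take $f_k\doteq(n-k)\ell(\nu_k,\cdot)$, so that $f_0=f_n=0$. We have $\norm{\ell(\nu_k,\cdot)}_\infty\le2B_k^2$ and, by \eqref{eq:incr},
\[
\norm{\ell(\nu_{k+1},\cdot)-\ell(\nu_k,\cdot)}_\infty\le\beta B_k\big(2\sigma+4\norm{\nu_k}+2\beta B_k\big)\le6\beta B_k^2 .
\]
Thus $\Delta_k\le(6n\beta+2)B_k^2\le8n\beta B_k^2$.

Multiply \eqref{eq:onestep} by $n-k$ and sum over $k<n$. The left side becomes $\sum_{k=1}^nV_k-nV_0$. Taking expectations and using \eqref{eq:mean},
\[
WU-nV_0\le WJ(u)-(1-\alpha)WQ+(8\tau+1)\beta n^2T .
\]
Dividing by $W$ gives
\begin{equation}\label{eq:energy}
U+(1-\alpha)Q\le J(u)+\frac{2\sigma^2}{\alpha n}+18\tau\beta T .
\end{equation}

\emph{Step 3: the residual.}
Now take $f_k\doteq(n-k)(\delta(u_k)-y^\top\nu_k)y$, with $Z_n$ as in Lemma~\ref{lem:markov}. Then
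\[
f_k(\xi_k)=\frac{n-k}\beta(\nu_{k+1}-\nu_k),\qquad\avg{f_k}=(n-k)(Au_k+b-C\nu_k).
\]
Sum over $k<n$ and write $\tilde\nu_n\doteq\frac1W\sum_{k<n}(n-k)\nu_k$. Since $\nu_0=0$,
\[
A\tilde u_n+b=C\tilde\nu_n+e,\qquad e\doteq\frac1{\beta W}\sum_{k=1}^n\nu_k-\frac{Z_n}W .
\]
Because $\norm{\nu_k}^2\le\beta V_k$, the first part of $e$ has second moment at most $nU/(\beta W)\le2U/(\beta n)$.

For the second part, \eqref{eq:steps} and \eqref{eq:incr} give $\norm{f_k}_\infty\le nB_k$ and
\[
\Delta_k\le B_k+n(\sqrt{\alpha\beta}+\beta)B_k\le3n\sqrt{\alpha\beta}\,B_k .
\]
Hence \eqref{eq:var} yields
\[
\frac{\E\norm{Z_n}^2}{W^2}\le\frac4{n^4}\big(16\tau n^3T+36\tau^2\alpha\beta n^4T\big)=(64+144\tau\alpha\beta n)\frac{\tau T}n\le\frac{65\tau T}n .
\]
We have $\norm{C\tilde\nu_n}_{C^\dagger}^2=\norm{\tilde\nu_n}_C^2$, whose mean is at most $Q$ by convexity. So for every $t>0$,
\begin{equation}\label{eq:residual}
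\E J(\tilde u_n)\le(1+t)Q+\Big(1+\frac1t\Big)\Lambda\Big(\frac{4U}{\beta n}+\frac{130\tau T}n\Big).
\end{equation}

\emph{Step 4: part (a).}
Here $\beta n=1$ and $\tau\alpha=1/144$. Substituting \eqref{eq:T} into \eqref{eq:energy} gives $U+(1-\alpha)Q\le J(u)+396\tau\sigma^2/n+\frac38U$. Therefore
\[
U+Q\le\tfrac85\big(J(u)+396\tau\sigma^2/n\big).
\]
By \eqref{eq:residual} with $t=1$ and \eqref{eq:T},
\[
\E J(\tilde u_n)\le2Q+\Big(8+\frac{780}{144}\Big)\Lambda U+\frac{1560\Lambda\tau\sigma^2}n\le14\Lambda(U+Q)+\frac{1560\Lambda\tau\sigma^2}n .
\]
Combining the two displays gives $\E J(\tilde u_n)\le23\Lambda J(u)+11000\Lambda\tau\sigma^2/n$.

\emph{Step 5: part (b).}
Here $\beta n=24\Lambda/\epsilon$ and $\tau\alpha\beta n=0.003$. Take $t=\epsilon/2$, so that $(1+1/t)\Lambda\le3\Lambda/\epsilon=\beta n/8$. Then \eqref{eq:residual} gives
\[
\E J(\tilde u_n)\le(1+\epsilon/2)Q+U/2+17\tau\beta T .
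\]
Since $\alpha\le\epsilon/4$, we have $(1+\epsilon)(1-\alpha)\ge1+\epsilon/2$. Multiplying \eqref{eq:energy} by $1+\epsilon\le2$ therefore gives
\[
U+(1+\epsilon/2)Q\le(1+\epsilon)J(u)+\frac{4\sigma^2}{\alpha n}+36\tau\beta T .
\]
Combine these two bounds with \eqref{eq:T}:
\[
\E J(\tilde u_n)\le(1+\epsilon)J(u)+\frac{4\sigma^2}{\alpha n}+318\tau\beta\sigma^2+\Big(159\tau\alpha\beta n-\frac12\Big)U .
\]
The coefficient of $U$ is negative, and the two middle terms add up to $39632\,\Lambda\tau\sigma^2/(\epsilon n)$. As $u$ was arbitrary, both parts follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $N\doteq n/\tau\ge K^2$. We use problems from the family \eqref{eq:family} with the following sampling chain. The first sample is drawn from $d_{\mu\pi}$. Each later sample is a fresh draw with probability $2/\tau$, and otherwise repeats the previous one. For this chain $H=\frac\tau2(I-\one d_{\mu\pi}^\top)$, so the constant $\tau$ is admissible.

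The expected number of fresh draws is at most $1+2N\le3N$. Revealing the times of these draws cannot decrease the Kullback--Leibler (KL) divergence between two problems. So the KL divergence between their data laws is at most $3N$ times that of one fresh draw. By Pinsker's inequality, KL divergence at most $1/2$ implies total variation distance at most $1/2$.

We also use the two-point bound. Suppose that a parameter is uniform on $\{\pm g\}$ and the two conditional data laws are within total variation $1/2$. Then every test of its sign errs with probability at least $1/4$, so every estimator has mean squared error at least $g^2/4$.

\emph{Step 1: the term $K/N$.}
Let $g^2\doteq K/(24N)$, so that $Kg^2\le1/24$. Set $\vartheta_1=0$ and draw $\vartheta_2,\dots,\vartheta_K$ independently and uniformly from $\{\pm g\}$. Take $p_i(1,t)=(1+t\vartheta_i)/2$ and $\rho=[1,0,\dots,0]^\top$. By \eqref{eq:family},
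\[
J(u)=\hat r^2+\frac5K\Big[(1-w_1)^2+\sum_{i\ge2}\big(\tfrac65\vartheta_iw_1-w_i\big)^2\Big].
\]
This vanishes at a point of norm at most $2$, so all these problems lie in $\mathcal P(K,\tau,0)\subseteq\mathcal P(K,\tau,m)$.

Flipping one $\vartheta_i$ changes the law of a fresh draw by KL divergence $\frac gK\log\frac{1+g}{1-g}\le4g^2/K$. It thus changes the data law by at most $12Ng^2/K=1/2$. The resulting total variation bound survives averaging over the other signs. By the two-point bound, $\E\,\mathrm{Var}(\vartheta_i\mid\text{data})\ge g^2/4$.

Let $S\doteq\sum_{i\ge2}\mathrm{Var}(\vartheta_i\mid\text{data})$, so that $S\le Kg^2\le1$. Conditionally on the data and on any randomness of the estimator, the mean of $J(\hat u)$ is at least
\[
\frac5K\big[(1-\hat w_1)^2+\hat w_1^2S\big]\ge\frac5K\cdot\frac S{1+S}\ge\frac{5S}{2K}.
\]
The average risk over these problems is therefore at least
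\[
\frac{5(K-1)g^2}{8K}\ge\frac{5g^2}{16}\ge\frac K{80N}.
\]

\emph{Step 2: the term $m/\sqrt N$.}
If $m<N^{-1/2}$, Step 1 already gives a risk of at least $m/(1280\sqrt N)$. Otherwise, let $s\doteq1/(200\sqrt N)$ and $a\doteq\sqrt{ms/2}$, so that $s\le a\le1/20$. Use two features and the two problems given by
\[
M=\begin{bmatrix}a&0\\\pm s&0\end{bmatrix},\qquad\rho=\begin{bmatrix}0\\m/2\end{bmatrix},\qquad p_i(j,t)=\tfrac56\,\mathbb I\{j=i,\,t=1\}+\tfrac1{24}-\tfrac5{12}\,tM_{ij}.
\]
For each $i$ these probabilities sum to one. They are all at least $1/48$, and they produce the stated $M$. With $g\doteq a^2/(a^2+s^2)\le1$, \eqref{eq:family} gives
\[
J(u)-\min J=\hat r^2+\tfrac52(a^2+s^2)(w_1\mp g)^2,\qquad\min J\le J(0)=\tfrac58m^2 .
\]
So both problems lie in $\mathcal P(K,\tau,m)$.

The two problems differ only in $p_2(1,\pm1)$, each by $5s/6$. Bounding KL divergence by $\chi^2$ divergence, one fresh draw contributes at most $\frac12\cdot2\cdot48\,(5s/6)^2\le34s^2$. The data laws thus have KL divergence at most $102Ns^2<1/2$. By the two-point bound, one of the two problems has risk at least
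\[
\frac52(a^2+s^2)\frac{g^2}4=\frac{5a^4}{8(a^2+s^2)}\ge\frac{5a^2}{16}=\frac m{1280\sqrt N}.
\]
The supremum of the risk is at least the average of the bounds from Steps 1 and 2, which proves the theorem. \qed

\end{document}
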